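\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Shat}{\widehat{\mathscr{S}}}
\newcommand{\ueta}{\underline{\eta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
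\newcommand{\bbeta}{\boldsymbol{\beta}}

\title{The Computational Price of Human Expertise\\ in Assortment Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a firm that knows the sales generated by $m$ past assortments, allows for every random utility model that fits those sales, and believes that the optimal expected revenue is at most a given number. We determine the worst-case time needed to decide exactly whether this belief identifies an assortment that is guaranteed to beat the best past assortment. For inputs of length $L$ and every sufficiently large fixed $m$, the answer is $L^{\Theta(2^m)}$. The upper bound comes from a network flow formulation. The lower bound holds for every deterministic algorithm and relies on no unproved conjecture. When $m$ is part of the input, the problem is EXPTIME-complete. The same results hold for deciding whether the value of human expertise is positive, and whether the best past assortment could have been optimal. Hardness requires many distinct product revenues, and for fixed $m$ and a bounded ratio of revenues it disappears if the belief and the guarantee are both relaxed by a fixed percentage.
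\end{abstract}

\setlength{\parskip}{0.4em}

\section{Introduction}\label{sec:intro}

Consider a retailer with sales records from a handful of assortments that were chosen by an experienced manager. Many models of customer choice fit the records, and every new assortment does poorly under at least one of them. The retailer trusts the manager, however, and doubts that any assortment earns much more than the best one tried so far. \citet{sturt2026} showed in an example with four products that such a belief can rule out enough models to certify that a new assortment increases revenue. The calculation behind that example uses a variable for each ranking of the products and a constraint for each assortment. \emph{Can a retailer with many products find out what its belief implies?}

The question arises in the framework of \emph{optimization with human expertise} \citep{sturt2026}, in which a bound on the optimal value of the true problem is added to the uncertainty set of a robust optimization problem. When the uncertainty set is convex and performance is convex in the unknown parameter, the main result of that paper equates the largest benefit of such a bound with a minimax gap. The paper also gives compact mixed-integer formulations for network flow problems and the multinomial logit model. For its motivating application, assortment optimization under general random utility models, it proposes a cutting plane method with no bound on the running time.

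There are reasons to expect either answer. The belief is a single number, and without it the problem can be solved in polynomial time for any fixed number of past assortments \citep{sturt2025}. On the other hand, the belief restricts the revenues of all assortments at once, and checking it for one given model is already intractable unless $\mathrm{P}=\mathrm{NP}$ \citep{aouad2018}.

\subsection{Contributions}

We determine the complexity of this problem up to a constant factor in the exponent. Below, $n$ is the number of products, $m$ is the number of past assortments, and $L$ is the length of the input. Every subset of products may be offered.

\paragraph{Algorithms.}
We show that the best assortment for a given belief, its worst-case revenue, and the value of human expertise can be computed exactly in time $L^{O(2^m)}$ (Theorem~\ref{thm:algorithm} in \S\ref{sec:algorithm}). The algorithm never tests whether a given model satisfies the belief. It imposes the belief on a subfamily of assortments, and we prove that any model passing this weaker test can be repaired at no cost. For fixed $m$ and a fixed number of distinct revenues, the running time is a polynomial of absolute constant degree. This leads to an approximation guarantee for slightly relaxed beliefs (Corollary~\ref{cor:approx}).

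\paragraph{Lower bounds.}
Our main result (Theorem~\ref{thm:main} in \S\ref{sec:main}) is that the exponent $2^m$ is optimal up to a constant factor. There is a constant $c>0$ such that, for every sufficiently large $m$, no deterministic algorithm decides in time $O(L^{c2^m})$ whether the belief identifies an improving assortment. This statement is unconditional: it would remain true if $\mathrm{P}=\mathrm{NP}$. With $\log_2 n+O(1)$ past assortments, the problem is EXPTIME-complete. The bounds apply even to evaluating one given assortment, a task that takes time $L^{O(m)}$ without the belief. Thus the belief provably makes evaluation harder.

\paragraph{What a belief can express.}
The lower bounds follow from an encoding theorem (Theorem~\ref{thm:encoding} in \S\ref{sec:encoding}). It shows that sales data and one bound on the optimal revenue can impose, to any prescribed accuracy, a structured system of $n^{\Omega(2^m)}$ linear inequalities on the unobserved part of customer preferences. These systems can simulate general computation. The theorem also gives instances in which a randomized assortment is guaranteed to beat the best past assortment, but only if it mixes $n^{\Omega(2^m)}$ different assortments (Theorem~\ref{thm:support} in \S\ref{sec:support}).

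Our lower bounds concern exact answers in the worst case. The hard instances have closely spaced revenues and small revenue improvements, and we have not optimized the constants.

\subsection{Related Literature}

\paragraph{Assortment optimization.}
The uncertainty set that we use is due to \citet{farias2013}. For the robust problem without a belief, \citet{sturt2025} proved that some optimal assortment is revenue-ordered relative to the past assortments, and deduced a polynomial-time algorithm for fixed $m$. Our upper bound builds on that work. The closed assortments of \S\ref{sec:algorithm} are his candidate assortments, up to the treatment of ties, and our addition is that they also suffice to impose the belief. Representing random utility models as flows is an idea of \citet{fiorini2004}. Randomized assortments for robust problems were studied by \citet{wang2024}.

\paragraph{Inference from optimal behavior.}
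Empirical work in industrial organization uses the assumption that firms chose their product offerings optimally to bound unknown parameters \citep{eizenberg2014,pakes2015}. Our results give the complexity of testing such an assumption when the firm maximizes revenue and demand is restricted only by random utility and by the sales data.

\paragraph{Complexity theory.}
Computing the value of a zero-sum game whose payoffs are given by a circuit is EXPTIME-complete \citep{feigenbaum1995,fortnow2008}. In our game the payoff rule is fixed, and only revenues and sales are given. Unconditional polynomial lower bounds were derived from the time hierarchy theorem for pebble games by \citet{adachi1984}, and for consistency tests in constraint satisfaction by \citet{berkholz2013}. We use the hierarchy theorem in the same way. We are not aware of an earlier bound of this kind in revenue management. To make our simulation tolerate errors, we use the theorem of \citet{gkr2015} on interactive proofs with logarithmic space.

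\section{Assortment Optimization with Human Expertise}\label{sec:model}

\subsection{Problem Setting}

We adopt the setting of \citet[\S4]{sturt2026}. The products $\cN=\{1,\ldots,n\}$ have rational revenues $r_i>0$, which need not be distinct. An assortment is a subset $S\subseteq\cN$, and customers always have the option of buying nothing. A customer is described by a \emph{list} $\sigma$ of distinct products, namely those that she prefers to buying nothing, in order of preference. She buys the first product of $\sigma$ that lies in $S$, if there is one. We write $R(S,\sigma)$ for the resulting revenue. A random utility model, or simply a \emph{model}, is a probability distribution $\lambda$ over lists. Its purchase probabilities are $\Prb_\lambda(i\mid S)$, and its expected revenue is $R(S,\lambda)=\sum_{i\in S}r_i\Prb_\lambda(i\mid S)$.

An \emph{instance} consists of the revenues, past assortments $S_1,\ldots,S_m$, and rational purchase frequencies $\bar\Prb(i\mid S_\ell)$. Its uncertainty set, which we assume is nonempty, is
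\[
\U\coloneqq\left\{\lambda:\ \Prb_\lambda(i\mid S_\ell)=\bar\Prb(i\mid S_\ell)\ \text{ for all }\ell\text{ and all } i\in S_\ell\right\}.
\]
Each past assortment has the same expected revenue under all models in $\U$. We let $R^\star$ denote the largest of these $m$ revenues.

The belief that the optimal revenue is at most $\eta$ leads to the reduced uncertainty set, the nominal curve of an assortment, and the best guarantee:
\[
\U_\eta\coloneqq\{\lambda\in\U: R(S,\lambda)\le\eta\ \ \forall S\subseteq\cN\},\qquad
v_S(\eta)\coloneqq\min_{\lambda\in\U_\eta}R(S,\lambda),\qquad
V(\eta)\coloneqq\max_{S\subseteq\cN}v_S(\eta).
\]
The set $\U_\eta$ is nonempty exactly when $\eta\ge\ueta\coloneqq\min_{\lambda\in\U}\max_S R(S,\lambda)$. The case $\eta=\infty$ is the robust problem without a belief. The \emph{value of human expertise} is $\Delta\coloneqq V(\ueta)-V(\infty)$. \citet[Theorem 1]{sturt2026} proves that $V(\ueta)=\ueta$, so $\Delta$ is the minimax gap.

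\subsection{Computation}

We consider four questions about an instance.

\begin{question}\label{q:identify}
Given a rational $\eta\ge\ueta$, is $V(\eta)>R^\star$?
\end{question}
\begin{question}\label{q:evaluate}
Given a rational $\eta\ge\ueta$ and an assortment $S$, is $v_S(\eta)>R^\star$?
\end{question}
\begin{question}\label{q:value}
Is $\Delta>0$?
\end{question}
\begin{question}\label{q:refute}
Is $\U_{R^\star}$ empty?
\end{question}

Question~\ref{q:identify} asks whether the belief identifies an improving assortment, and Question~\ref{q:evaluate} asks whether it certifies a proposed one. Question~\ref{q:value} asks whether any belief would help. Question~\ref{q:refute} asks whether the data prove that the best past assortment was suboptimal.

The last question has a second reading. By the minimax theorem,
\begin{equation}\label{eq:mixed}
\ueta=\max_{\mu}\min_{\lambda\in\U}\mathbb{E}_{S\sim\mu}[R(S,\lambda)],
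\end{equation}
where $\mu$ ranges over distributions on assortments. So Question~\ref{q:refute} also asks whether some randomized assortment is guaranteed to beat $R^\star$ without any belief.

\subsection{Main Result}\label{sec:main}

Let $L$ be the length of the input in bits. We measure time on deterministic multitape Turing machines. Any polynomially equivalent model of computation changes only the constants below.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following statements hold for each of Questions~\ref{q:identify}--\ref{q:refute}.
\begin{enumerate}[(a)]
\item The question can be decided in time $O(L^{C2^m})$.
\item For every sufficiently large fixed $m$, no algorithm decides it in time $O(L^{c2^m})$ on all instances with at most $m$ past assortments.
\item When $m$ is part of the input, it is EXPTIME-complete, even if $m\le\log_2n+C$.
\end{enumerate}
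Parts (b) and (c) hold even on instances with $V(\infty)=R^\star$.
\end{theorem}

The last sentence says that hardness persists when the best past assortment is known to solve the robust problem without a belief. The effect of the belief is clearest in Question~\ref{q:evaluate}. To compute $v_S(\infty)$, one can delete from each list the products that are not bought from any of $S,S_1,\ldots,S_m$. This leaves a linear program with at most $(n+1)^{m+1}$ variables; see also \citet{sturt2025}. The belief therefore raises the exponent from $O(m)$ to $\Theta(2^m)$.

Part (c) also explains the absence of a compact formulation. If one could construct in polynomial time, for all instances and all $\eta\ge\ueta$, a mixed-integer linear program with optimal value $V(\eta)$, then NP would equal EXPTIME.

We prove part (a) in \S\ref{sec:algorithm}, and parts (b) and (c) in \S\S\ref{sec:encoding} and~\ref{sec:lower}.

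\section{An Exact Algorithm}\label{sec:algorithm}

\subsection{Closed Assortments}

Write $i\preceq j$ if $r_i\le r_j$ and every past assortment that contains $i$ also contains $j$. This relation is reflexive and transitive. Let $S^\uparrow\coloneqq\{j: i\preceq j\text{ for some }i\in S\}$. We call $S$ \emph{closed} if $S=S^\uparrow$, and we let $\Shat$ be the collection of closed assortments. Every past assortment is closed.

Divide the products into at most $2^m$ classes according to the past assortments that contain them. A closed assortment is determined by the lowest revenue, if any, that it offers in each class. So if there are $d$ distinct revenues, then
\begin{equation}\label{eq:count}
|\Shat|\le\min\left\{(d+1)^{2^m},\,2^n\right\}.
\end{equation}

The next lemma repairs a list in a way that works for all assortments at once. Given $\sigma$, form a list $\sigma^\downarrow$ as follows. For each entry $j$ of $\sigma$ in turn, write down $j$ followed by all $i\preceq j$, skipping any product that has already been written.

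\begin{lemma}\label{lem:repair}
The lists $\sigma$ and $\sigma^\downarrow$ make the same purchase from every closed assortment. Moreover, $R(S,\sigma^\downarrow)\le R(S^\uparrow,\sigma)$ for every assortment $S$.
\end{lemma}
\begin{proof}
If an entry $j'$ of $\sigma$ is not in $S^\uparrow$, then no $i\preceq j'$ is in $S^\uparrow$. So if $\sigma$ buys nothing from $S^\uparrow$, then $\sigma^\downarrow$ buys nothing from $S$. Otherwise, let $j$ be the first entry of $\sigma$ in $S^\uparrow$. No product of $S^\uparrow$ is written before the turn of $j$. The block written in that turn begins with $j$, contains a product of $S$, and contains only products with revenue at most $r_j$. Hence $\sigma^\downarrow$ buys from $S$ a product of this block, and it buys $j$ if $S$ is closed.
\end{proof}

Let $\lambda^\downarrow$ be the distribution of $\sigma^\downarrow$ when $\sigma\sim\lambda$. Let $\widehat\U_\eta\coloneqq\{\lambda\in\U: R(S,\lambda)\le\eta\ \ \forall S\in\Shat\}$, which contains $\U_\eta$.

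\begin{proposition}\label{prop:closed}
The set $\widehat\U_\eta$ is nonempty if and only if $\U_\eta$ is. In that case, every assortment $S$ satisfies
\[
v_S(\eta)\le v_{S^\uparrow}(\eta)=\min_{\lambda\in\widehat\U_\eta}R(S^\uparrow,\lambda).
\]
\end{proposition}
\begin{proof}
Let $\lambda\in\widehat\U_\eta$. By Lemma~\ref{lem:repair}, the model $\lambda^\downarrow$ fits the data, and $R(S,\lambda^\downarrow)\le R(S^\uparrow,\lambda)\le\eta$ for all $S$. So $\lambda^\downarrow\in\U_\eta$, and $v_S(\eta)\le\min_{\lambda\in\widehat\U_\eta}R(S^\uparrow,\lambda)\le v_{S^\uparrow}(\eta)$. Applying these inequalities to $S^\uparrow$ in place of $S$ gives the equality.
\end{proof}

\subsection{A Network Flow Formulation}

\begin{theorem}\label{thm:algorithm}
In time polynomial in $L$ and $|\Shat|$, one can compute $\ueta$ and $\Delta$ and, for a given rational $\eta\ge\ueta$, the value $V(\eta)$ and an assortment that attains it.
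\end{theorem}
\begin{proof}
Build an acyclic network whose nodes are a sink and the complements $D$ of closed assortments. Each node $D$ has an arc to the sink. For each $j\notin D$, it also has an arc $(D,j)$ to the node $D\cup\{i:i\preceq j\}$. The source is $D=\emptyset$. Every node is reachable from the source, so the network can be generated in the stated time.

The labels along a path from the source to the sink form a list. Conversely, a list gives such a path once we delete each entry $i$ that satisfies $i\preceq j$ for an earlier entry $j$. This deletion changes no purchase from a closed assortment. The list of a path buys $j$ from a closed assortment $S$ exactly when $j\in S$ and the path uses an arc $(D,j)$ with $D\cap S=\emptyset$, and a path uses at most one such arc. By flow decomposition, the purchase probabilities of models on closed assortments are therefore exactly the vectors
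\[
\Prb(j\mid S)=\sum_{D:\,D\cap S=\emptyset}\varphi(D,j)\qquad (S\in\Shat,\ j\in S),
\]
where $\varphi$ ranges over unit flows from the source to the sink.

The constraints of $\widehat\U_\eta$ are linear in $(\varphi,\eta)$. By Proposition~\ref{prop:closed}, one linear program gives $\ueta$, and one linear program for each closed assortment gives $V(\eta)$ and a maximizer. Finally, $V(\infty)=V(\max_i r_i)$, which gives $\Delta$.
\end{proof}

To compute $v_S(\eta)$ when $S$ is not closed, count $S$ among the past assortments in the definition of $\preceq$. Then $S$ becomes closed, and the same arguments apply with $m+1$ in place of $m$. Together with \eqref{eq:count}, this proves Theorem~\ref{thm:main}(a) and shows that all four questions are in EXPTIME.

\subsection{Relaxed Beliefs}

A decision maker may care little about the difference between $\eta$ and a slightly larger bound. In that case the number of products can be removed from the expensive part of the running time.

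\begin{corollary}\label{cor:approx}
Given rationals $\eta\ge\ueta$ and $\epsilon>0$, one can find an assortment $S$ with
\[
v_S(\eta)\ge\frac{V((1+\epsilon)\eta)}{1+\epsilon}
\]
in time polynomial in $L$ and $\left(2+\log_{1+\epsilon}(\max_ir_i/\min_ir_i)\right)^{2^m}$.
\end{corollary}
\begin{proof}
Take the largest revenue, raise to it every revenue within a factor $1+\epsilon$ of it, and repeat with the remaining products. At most $1+\log_{1+\epsilon}(\max_ir_i/\min_ir_i)$ distinct revenues remain. Marking the rounded instance with tildes, we have $R\le\tilde R\le(1+\epsilon)R$. For $\eta'=(1+\epsilon)\eta$, this gives $\U_\eta\subseteq\tilde\U_{\eta'}\subseteq\U_{\eta'}$. Use Theorem~\ref{thm:algorithm} to find $S$ attaining $\tilde V(\eta')$. Then $(1+\epsilon)v_S(\eta)\ge\tilde v_S(\eta')=\tilde V(\eta')\ge V(\eta')$.
\end{proof}

\section{What a Belief Can Express}\label{sec:encoding}

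In this section, we show that the constraints $R(S,\lambda)\le\eta$ can be made to imitate a large system of linear inequalities. We state the result in \S\ref{sec:shift}, construct the instance in \S\S\ref{sec:products}--\ref{sec:past}, and verify it in \S\ref{sec:verify}. The proofs of two elementary lemmas are in Appendix~\ref{app:gadgets}.

\subsection{Shift Systems}\label{sec:shift}

Let $p_1,\ldots,p_k\ge2$ be integers, and let $P\coloneqq\max_gp_g$. The set of \emph{addresses} is $\A\coloneqq\prod_{g=1}^k\{1,\ldots,p_g\}$, with addition in coordinate $g$ taken modulo $p_g$. A \emph{shift system} has two unknown functions $\bx,\by:\A\to\R^Q$ and $J$ \emph{rules}. Rule $j$ consists of a nonempty product set $\B_j=\prod_g\B_{jg}\subseteq\A$, a step $\be_j\in\{-1,0,1\}^k$, and rational coefficients $\balpha_j,\bbeta_j\in[-1,1]^Q$ and $\gamma_j\in[-1,1]$. It has one \emph{residual} for each $\ba\in\B_j$:
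\[
\rho_{j,\ba}(\bx,\by)\coloneqq\gamma_j+\balpha_j^\intercal\bx(\ba)+\bbeta_j^\intercal\by(\ba+\be_j).
\]
We call the pairs $(j,\ba)$ with $1\le j\le J$ and $\ba\in\B_j$ \emph{labels}.

\begin{theorem}\label{thm:encoding}
Fix $Q,J\ge1$. There is a constant $m_0$ for which the following holds. Given a shift system and a rational $\epsilon\in(0,1]$, one can construct an instance with
\[
\max\{k,P\}\le n\le m_0kP\qquad\text{and}\qquad m\le\lceil\log_2k\rceil+m_0,
\]
a number $\omega>0$, and the revenue $R^\circ$ of one of the past assortments. Each label $(j,\ba)$ has a collection of assortments $\mathscr{S}_{j,\ba}$ with a distinguished member $S_{j,\ba}$. These collections are disjoint, and:
\begin{enumerate}[(i)]
\item For every $\lambda\in\U$, there are $\bx,\by:\A\to\R^Q$ such that
$R(S_{j,\ba},\lambda)\ge R^\circ+\omega\rho_{j,\ba}(\bx,\by)$ for all labels.
\item For all $\bx,\by:\A\to[0,1]^Q$, there is $\lambda\in\U$ such that
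$R(S,\lambda)\le R^\circ+\omega(\rho_{j,\ba}(\bx,\by)+\epsilon)$ for all labels and all $S\in\mathscr{S}_{j,\ba}$, and $R(S,\lambda)\le R^\circ$ for all other assortments.
\end{enumerate}
The instance, $\omega$, $R^\circ$, and any one $S_{j,\ba}$ are computable in time polynomial in $k$, $P$, and the bit lengths of $\epsilon$ and the coefficients.
\end{theorem}

The construction has three parts. First, an assortment names an address through the cheapest product that it offers in each of $k$ price ladders. Second, a few customer segments have preferences that the data leave undetermined, and the distribution functions of these preferences store $\bx$ and $\by$. Third, the other customers penalize every assortment that does not name a label. About $\log_2k$ past assortments suffice because the same tests can be run on all $k$ coordinates in parallel.

\subsection{Products}\label{sec:products}

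Add an idle rule $j=0$ with $\B_0=\A$, step zero, and all coefficients zero. We first write each rule in terms of distances. For nonempty finite sets $X,Y\subseteq\Z$, the \emph{closest pairs} are the minimizers of $|a-b|$ over $X\times Y$.

\begin{lemma}\label{lem:pieces}
For each $g$ and $j$, one can compute nonempty sets $X_{gj\ell},Y_{gj\ell}\subseteq\{1,\ldots,p_g\}$ for $\ell=1,\ldots,4$ such that $\{(a,a+e_{jg}):a\in\B_{jg}\}$, with addition modulo $p_g$, is the union over $\ell$ of the closest pairs of $X_{gj\ell}$ and $Y_{gj\ell}$.
\end{lemma}

Let $\delta_{gj\ell}$ be the distance between $X_{gj\ell}$ and $Y_{gj\ell}$. Let $h$ range over the $H\coloneqq4Q$ triples in $\{A,B\}\times\{1,\ldots,Q\}\times\{+,-\}$. Put $\theta_{hj}\coloneqq\pm\alpha_{jq}$ if $h=(A,q,\pm)$, and $\theta_{hj}\coloneqq\pm\beta_{jq}$ if $h=(B,q,\pm)$. Define
\[
\kappa\coloneqq\frac1{2^k|\A|},\qquad \xi\coloneqq\frac{\kappa\epsilon}{Hk(P+2)},\qquad \pi_g\coloneqq2+\xi(k-g)(P+2).
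\]

There are $k$ \emph{departments} and some \emph{central} products, as shown in Table~\ref{tab:products}. A \emph{ladder} is a set of products with one product for each of its levels. The department switches, the mode switches, the gate, and the exits are all called \emph{switches}. In addition, each customer segment in \S\ref{sec:customers} has its own \emph{marker}, a product with revenue zero. We remove the zero revenues at the end of the proof.

\begin{table}[ht]
\centering
\caption{Products other than markers, for $0\le j\le J$, $1\le\ell\le4$, and all $h$.}\label{tab:products}
\smallskip
\begin{tabular}{lll}
\toprule
Location & Products & Revenue\\
\midrule
Department $g$ & switches $(g,j,\ell)$ & $\pi_g$\\
 & ladders $A_g$ and $B_g$, with levels $1,\ldots,p_g$ & $\pi_g+\xi t$ at level $t$\\
 & ladders $A_{gj\ell}$ and $B_{gj\ell}$, with levels $X_{gj\ell}$ and $Y_{gj\ell}$ & $\pi_g+\xi t$ at level $t$\\
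 & one anchor & $\pi_g+\xi(P+1)$\\
\midrule
Central & mode switches $j$ & $1$\\
 & one gate & $2$\\
 & exits $(h,j)$ & $2+\theta_{hj}$\\
 & one anchor & $4$\\
\bottomrule
\end{tabular}
\end{table}

Leaving markers aside, we will use two facts about the revenues. All departmental revenues lie in $[2,2+\kappa\epsilon/H]$. If $g'<g$, then every product of department $g'$ is more expensive than every product of department $g$.

An assortment is \emph{regular} if it contains no markers, all anchors, and, from each ladder, exactly the products at or above some level of that ladder. We call this level the \emph{threshold}, and denote the thresholds by $a_g,b_g,a_{gj\ell},b_{gj\ell}$. For a switch $i$, let $z_i=1$ if $i$ is \emph{not} offered and $z_i=0$ otherwise. On regular assortments, define
\begin{align*}
\Pi&\coloneqq\Big(1-\sum_jz_j\Big)^2+\sum_{g,j}\Big(z_j-\sum_\ell z_{gj\ell}\Big)^2+(1-z_0-z_{\rm gate})^2+\sum_{h,j}(1-z_j-z_{hj})^2,\\
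E_{gj\ell}&\coloneqq2|a_g-a_{gj\ell}|+|a_g-b_g|+2|b_g-b_{gj\ell}|-\delta_{gj\ell}.
\end{align*}
Both are integers. We have $\Pi=0$ exactly when all of the following hold:
\begin{itemize}
\item a single mode switch $j$ is withheld, in which case we call $j$ the \emph{mode};
\item a single switch is withheld in each department, and it has the form $(g,j,\ell_g)$;
\item the offered exits are the exits $(h,j)$, one for each $h$;
\item the gate is offered if and only if $j=0$.
\end{itemize}
By the triangle inequality,
\[
E_{gj\ell}\ge|a_g-a_{gj\ell}|+|b_g-b_{gj\ell}|+\big(|a_{gj\ell}-b_{gj\ell}|-\delta_{gj\ell}\big)\ge0.
\]
So $E_{gj\ell}=0$ exactly when $(a_g,b_g)=(a_{gj\ell},b_{gj\ell})$ is a closest pair of $X_{gj\ell}$ and $Y_{gj\ell}$.

A regular assortment is \emph{valid} if $\Pi=0$ and $E_{gj\ell_g}=0$ for all $g$. By Lemma~\ref{lem:pieces}, the threshold vectors $\ba=(a_g)$ and $\bb=(b_g)$ of a valid assortment of mode $j$ satisfy
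\begin{equation}\label{eq:valid}
\ba\in\B_j\qquad\text{and}\qquad\bb=\ba+\be_j.
\end{equation}
Conversely, for each $j$ and $\ba\in\B_j$, the lemma lets us write down a valid assortment $S_{j,\ba}$ with this mode and this vector $\ba$.

We now combine the penalties. Each department has $K\coloneqq2+8(J+1)$ ladders. Let $\Sigma_g\le KP$ be the sum of the thresholds in department $g$. With $M_1\coloneqq H+1$ and $M_2\coloneqq12(J+1)KkPM_1+J+H$, define
\[
\Psi\coloneqq-M_2\Pi+M_1\sum_g\Big(\sum_{j,\ell}z_{gj\ell}\,(3\Sigma_g-E_{gj\ell})-3\Sigma_g\Big)+\kappa\sum_j\gamma_jz_j.
\]
The last two terms sum to at most $M_2-H$. If $\Pi=0$ and the mode is $j$, then $\Psi=-M_1\sum_gE_{gj\ell_g}+\kappa\gamma_j$. Therefore
\begin{equation}\label{eq:psi}
\Psi=\kappa\gamma_j\ \text{ on valid assortments of mode }j,\qquad \Psi\le-H\ \text{ on all other regular assortments.}
\end{equation}

\subsection{Customers}\label{sec:customers}

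We describe a collection of \emph{intended models}. Until the end of the proof, masses and revenues are not normalized by the total mass of customers. The customers are divided into segments, and each intended list begins with the marker of its segment. The rest of the list is as follows.

\begin{itemize}
\item A \emph{bargain segment} has a set $G$ that is a union of switches and whole ladders. It lists $G$ in nondecreasing order of revenue, followed by an anchor.
\item A \emph{pair segment} lists two distinct switches.
\item There is one \emph{loyal segment}. Each of its customers lists a single switch or ladder product.
\item For each $h$, there is a \emph{memory segment} of mass one. Its \emph{bank} is $\bigcup_gA_g$ if $h=(A,q,\pm)$, and $\bigcup_gB_g$ if $h=(B,q,\pm)$. Each of its customers lists the gate, then a subset of the bank in increasing order of revenue, and then the exits $(h,0),\ldots,(h,J)$ in a fixed order of nonincreasing revenue. The subset may vary between customers, but along with any product it must contain the lower products of the same ladder.
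\end{itemize}

A bargain or pair segment is either \emph{central}, in which case it uses only central products, or it belongs to a department $g$, in which case it uses only products of department $g$ and mode switches. In the latter case, its marker counts as a product of department $g$. We include every segment of these forms, possibly with mass zero. The departments have matching names for their switches and ladders, so the departmental segments fall into \emph{families} of $k$ segments that differ only in $g$. We regard each central bargain or pair segment as a family by itself. The number of families is bounded by a function of $Q$ and $J$.

\begin{lemma}\label{lem:masses}
One can compute in polynomial time a constant $C_0$ and nonnegative masses for the bargain, pair, and loyal customers such that their total revenue is $C_0+\Psi$ on every regular assortment.
\end{lemma}

Fix these masses, and let $W$ be the total mass of all segments other than the loyal one. For each ladder, add a mass $2W$ of loyal customers who list its top product. On regular assortments this changes only the constant, which we continue to call $C_0$. The intended models now differ only in the subsets listed by the memory customers.

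Given an assortment $S$, form a regular assortment $S^{\rm reg}$ in four steps. Delete the markers, add the anchors, add the top product of each ladder, and then add every ladder product that lies above an offered product of the same ladder.

\begin{lemma}\label{lem:regular}
In every intended model, $S^{\rm reg}$ earns at least as much as $S$.
\end{lemma}
\begin{proof}
Deleting markers affects only customers who were paying zero. Anchors appear only at the ends of lists, so adding them affects only customers who were buying nothing. Adding a missing top product gains at least $2\cdot2W$ from loyal customers, and loses at most $4W$ from the others. In the last step, no customer outside the loyal segment changes her purchase, because each ladder product on her list is preceded by all lower products of that ladder. Revenue from loyal customers cannot fall in this step.
\end{proof}

\subsection{Past Assortments}\label{sec:past}

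The past assortments are the following.
\begin{enumerate}[(E1)]
\item The set $\cN$ of all products.
\item For each of the $\lceil\log_2k\rceil$ binary digits, the assortment that consists of all markers outside the departments and all products of those departments $g$ for which this digit of $g-1$ is one.
\item The assortments obtained from $\cN$ by removing one of the following sets:
\begin{itemize}
\item for each bargain family, its markers and its sets $G$;
\item for each pair family, its markers;
\item for each pair family, its markers and its first switches;
\item the loyal marker;
\item for each memory segment, its marker;
\item for each exit $(h,j)$, the marker and the bank of segment $h$, the gate, and the exits that precede $(h,j)$ in the fixed order of segment $h$.
\end{itemize}
\item One valid assortment $S^\circ$ of mode $0$.
\end{enumerate}

In each of these assortments, a memory customer is offered her marker, or the gate, or no product of her bank. So all intended models generate the same sales, and we take these sales as the data. The bounds on $n$ and $m$ in Theorem~\ref{thm:encoding} hold for a suitable $m_0$.

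The next lemma shows that no model that fits the data can earn less on the relevant assortments than the intended structure suggests.

\begin{lemma}\label{lem:sound}
For every model that fits the data, there are functions $F_h:\A\to[0,1]$ such that every valid assortment of mode $j\ge1$ earns at least
\[
C_0+\kappa\gamma_j+\sum_h\big(2+\theta_{hj}F_h(\ba^h)\big),
\]
where $\ba^h\in\{\ba,\bb\}$ is the threshold vector of the bank of $h$.
\end{lemma}
\begin{proof}
We consider only lists of positive mass. By (E1), every list begins with a marker, and this divides the customers into segments with the intended masses. In any past assortment, the customers whose marker is offered buy it, and they account for all sales of markers. We call the other customers \emph{displaced}.

\underline{Step 1}: \emph{A customer of department $g$ lists no product of a department $g'>g$.}
Only markers are sold in (E2), so displaced customers buy nothing there. If $g'>g$, then some binary digit is one in $g'-1$ and zero in $g-1$. The corresponding assortment displaces the customer and offers all of department $g'$.

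\underline{Step 2}: \emph{In each assortment of (E3), every displaced customer outside the loyal segment makes her intended purchase.}
The displaced customers form a single family or a single memory segment, and in the intended models they all buy something. If they are all intended to buy the same product, then the sales of that product force them to do so. Otherwise, the customers of department $g$ are intended to buy a product $i_g$ of department $g$. The sales of $i_g$ then equal the displaced mass in department $g$. Hence each displaced customer buys some $i_{g'}$, and the average of $g'$ over these customers equals the average of $g$. By Step 1, $g'\le g$ for each customer. It follows that $g'=g$ for each customer.

\underline{Step 3}: \emph{On a regular assortment, the bargain, pair, and loyal customers generate at least $C_0+\Psi$.}
For a customer of department $g$, call a product \emph{foreign} if it belongs to another department and is not a marker. By Step 1, a foreign product on her list is more expensive than every product on her intended list. For central segments, the arguments below apply with no foreign products.

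By Step 2, a bargain customer lists her anchor, and each product before it is a marker, a member of her set $G$, or a foreign product. So she pays at least the lowest offered revenue among $G$ and her anchor, which is her intended payment.

Consider a pair customer with switches $i,i'$. By Step 2, she lists both. Only markers precede $i$, and only markers, $i$, and foreign products precede $i'$. She pays $r_i$ if $i$ is offered, and at least $r_{i'}$ if only $i'$ is offered. If neither is offered, her intended payment is zero.

Finally, removing the loyal marker reveals that the second choices of the loyal customers have the intended distribution. Each of them buys her second choice whenever a regular assortment offers it. Step 3 now follows from Lemma~\ref{lem:masses}.

\underline{Step 4}: \emph{The memory segments.}
By Step 2, each list in memory segment $h$ begins with the marker and the gate. It then contains the exits of $h$ in the fixed order, with only bank products before and between them. Let $F_{hj}(\ba')$ be the mass of customers in this segment for whom no bank product before exit $(h,j)$ is offered when the bank has thresholds $\ba'$. Put $F_h\coloneqq F_{h0}$.

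If $\theta_{hj}>0$, then exit $(h,j)$ precedes exit $(h,0)$, so $F_{hj}\ge F_h$. If $\theta_{hj}<0$, then it follows exit $(h,0)$, so $F_{hj}\le F_h$. In all cases $\theta_{hj}F_{hj}\ge\theta_{hj}F_h$. A valid assortment of mode $j\ge1$ withholds the gate and offers only the exit $(h,j)$ of segment $h$. Since bank products have revenue at least $2$, the segment generates at least
\[
2\big(1-F_{hj}(\ba^h)\big)+(2+\theta_{hj})F_{hj}(\ba^h)\ge2+\theta_{hj}F_h(\ba^h).
\]
Adding these bounds to Step 3 and using \eqref{eq:psi} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:encoding}}\label{sec:verify}

Let $Z$ be the total mass of customers. In $S^\circ$, every memory customer buys the gate, so the expected revenue of $S^\circ$ is $R^\circ\coloneqq(C_0+2H)/Z$. Put $\omega\coloneqq\kappa/Z$. For a label $(j,\ba)$, let $\mathscr{S}_{j,\ba}$ consist of the assortments $S$ for which $S^{\rm reg}$ is valid with mode $j$ and threshold vector $\ba$. These collections are disjoint, and $S_{j,\ba}\in\mathscr{S}_{j,\ba}$.

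\emph{Proof of (i).} Take the functions from Lemma~\ref{lem:sound} and define
\begin{equation}\label{eq:xy}
x_q=\frac{F_{(A,q,+)}-F_{(A,q,-)}}{\kappa},\qquad y_q=\frac{F_{(B,q,+)}-F_{(B,q,-)}}{\kappa}.
\end{equation}
By \eqref{eq:valid}, the bound in that lemma equals $C_0+2H+\kappa\rho_{j,\ba}(\bx,\by)$. Dividing by $Z$ gives (i).

\emph{Proof of (ii).} Let $\bx,\by$ take values in $[0,1]^Q$. Taking a first difference in each of the $k$ coordinates, we can write $x_q(\ba)=\sum_{\bu\le\ba}\mu_q(\bu)$ with $|\mu_q(\bu)|\le2^k$. Here $\le$ is the coordinatewise order on $\A\subseteq\Z^k$.

In memory segment $(A,q,\pm)$, give mass $\kappa\max\{\pm\mu_q(\bu),0\}$ to the subset that consists of the products of level less than $u_g$ in each ladder $A_g$. These masses sum to at most one. Give the remaining mass to the whole bank. When the thresholds are $\ba$, the subset for $\bu$ contains no offered product exactly when $\bu\le\ba$, whereas the whole bank always contains one. Treat $\by$ in the same way. If $F_h(\ba')$ denotes the mass in segment $h$ whose subset contains no product offered at thresholds $\ba'$, then \eqref{eq:xy} holds.

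This defines an intended model, which lies in $\U$. By Lemma~\ref{lem:regular}, it suffices to bound its revenue on regular assortments. We use \eqref{eq:psi} in three cases.
\begin{itemize}
\item The assortment is not valid. Each memory customer pays at most $3$, so the total is at most $C_0-H+3H=ZR^\circ$.
\item It is valid with mode $0$. The total is exactly $C_0+2H=ZR^\circ$.
\item It is valid with mode $j\ge1$. Bank products have revenue at most $2+\kappa\epsilon/H$, so segment $h$ generates at most $2+\theta_{hj}F_h(\ba^h)+\kappa\epsilon/H$. The total is at most $ZR^\circ+\kappa(\rho_{j,\ba}(\bx,\by)+\epsilon)$.
\end{itemize}
This proves (ii).

\emph{Positive revenues.} Introduce a product $\bot$ with revenue zero. Append it to every intended list, add it to every past assortment, and include $\{\bot\}$ as one more past assortment. Then increase every product's revenue by one. Any model that fits the new data has $\bot$ on every list. Cutting the lists just before $\bot$ gives a model that fits the old data, and the new revenue of $S\cup\{\bot\}$ is the old revenue of $S$ plus one. In an intended model, the new revenue of any $S$ is at most the old revenue of $S\setminus\{\bot\}$ plus one. So (i) and (ii) continue to hold if we increase $R^\circ$ by one, add $\bot$ to each $S_{j,\ba}$, and ignore $\bot$ when deciding membership in $\mathscr{S}_{j,\ba}$. All numbers in the construction have polynomial bit length. \qed

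\section{Lower Bounds}\label{sec:lower}

\subsection{The Number of Assortments}\label{sec:support}

We first apply Theorem~\ref{thm:encoding} to a long cycle of inequalities.

\begin{theorem}\label{thm:support}
There is a constant $c>0$ such that, for every sufficiently large $m$, there are instances with at most $m$ past assortments and arbitrarily large $n$ that have the following property. The set $\U_{R^\star}$ is empty, but for every collection of at most $n^{c2^m}$ assortments, there is a model in $\U$ under which none of them earns more than $R^\star$.
\end{theorem}
\begin{proof}
Take $Q=1$, $J=2$, and $k=2^{m-m_0}$. Let $p_1,\ldots,p_k$ be the first $k$ primes greater than a large integer $t$, and let $N$ be their product. By the Chinese remainder theorem, we can identify $\A$ with $\Z_N$ so that $(1,\ldots,1)$ corresponds to $1$. With $\epsilon=1/(4N)$, use the residuals
\[
\epsilon+y(a)-x(a)\qquad\text{and}\qquad\epsilon+x(a)-y(a-1)\qquad(a\in\Z_N).
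\]
Each is $\epsilon$ plus the increment along one edge of the cycle $x(1),y(1),x(2),y(2),\ldots,y(N)$. Their sum is positive. By Theorem~\ref{thm:encoding}(i), every model in $\U$ has an assortment that earns more than $R^\circ$.

A collection of fewer than $2N$ assortments misses $\mathscr{S}_{j,a}$ for some label, that is, for some edge of the cycle. Starting just after this edge, assign the values $1,1-\frac1{2N},1-\frac2{2N},\ldots$ around the cycle. All other residuals equal $-\epsilon$. By Theorem~\ref{thm:encoding}(ii), there is a model under which no assortment in the collection earns more than $R^\circ$. Applying this to each past assortment shows that $R^\circ=R^\star$.

Finally, $N>t^k$, while Bertrand's postulate gives $t<n\le m_0k2^kt$. So $N\ge n^{k/2}$ for large $t$.
\end{proof}

By \eqref{eq:mixed}, these instances have a randomized assortment that is guaranteed to beat $R^\star$, but every such randomization uses more than $n^{c2^m}$ assortments. Likewise, a method that adds the constraints $R(S,\lambda)\le R^\star$ one at a time needs more than $n^{c2^m}$ of them to reach a contradiction, however it chooses them. By Proposition~\ref{prop:closed} and \eqref{eq:count}, $(n+1)^{2^m}$ constraints are always enough.

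\subsection{Running Time}\label{sec:time}

To bound running time, we simulate a computation by a shift system. The obstacle is the error $\epsilon$ in Theorem~\ref{thm:encoding}. In the usual encoding of a circuit by linear inequalities, errors can double at each layer, so $\epsilon$ would need about as many bits as the computation has steps. We encode a Markov decision process instead, because its inequalities involve only maxima and averages, and their errors accumulate additively.

A \emph{counter program} has finitely many states and four integer counters, which start at zero. It reads a word $w$ whose symbols occupy positions $1,\ldots,|w|$, with end markers at positions $0$ and $|w|+1$. One state is \emph{accepting}. At a \emph{coin state}, the program moves to one of two specified states with equal probabilities. At a \emph{choice state}, a controller selects one of finitely many moves, and the program halts if none is available. Each such move specifies the next state and adds a vector in $\{-1,0,1\}^4$ to the counters. It may be available only when a test holds. The test is either that a given counter is zero, or that a given symbol appears at the position named by the fourth counter.

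A \emph{task} is a word $w=\langle\mathsf M,u,T\rangle$, where $\mathsf M$ is a Turing machine, $u$ is an input, and $T\ge|w|$ is written in binary. The task is \emph{positive} if $\mathsf M$ accepts $u$ within $T$ steps. Appendix~\ref{app:counter} derives the following lemma from the theorem of \citet{gkr2015}.

\begin{lemma}\label{lem:counter}
There are a fixed counter program and an integer $c_1\ge1$ such that the following holds for every task $w$. If $w$ is positive, then the controller can reach the accepting state within $\tau\coloneqq T^{c_1}$ moves with probability at least $2/3$. Otherwise, no controller ever reaches it with probability greater than $1/3$. The fourth counter always lies in $\{0,\ldots,|w|+1\}$.
\end{lemma}

\begin{proposition}\label{prop:reduction}
There is a constant $m_1$ for which the following holds. Let $w$ be a task, and let $k'$ be an integer with $|w|^{k'}>18(2\tau+1)$. In time polynomial in $|w|+k'$, one can construct an instance, a rational $\eta\ge\ueta$, and an assortment $S$, such that $n\ge k'$, $m\le\log_2k'+m_1$, and $V(\infty)=R^\star$. The answers to Questions~\ref{q:identify}--\ref{q:refute} are all yes if $w$ is positive, and all no otherwise.
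\end{proposition}
\begin{proof}
Take the first $k'$ primes greater than $|w|+1$, and let $N>18(2\tau+1)$ be their product. By Chebyshev's bound, these primes are $O((|w|+k')^2)$. Use each prime for four coordinates, so that $k=4k'$ and $\A\cong\Z_N^4$.

Consider the program of Lemma~\ref{lem:counter} with its counters taken modulo $N$. Each move adds a step in $\{-1,0,1\}^k$. Each test describes a product set: a counter is zero when all of its residues are zero, and the input position can be read from the residue of the fourth counter modulo the first prime. Until $N$ moves have been made, the integer counters have absolute value less than $N$, so the modular program behaves exactly like the original one.

\emph{The shift system.} There are unknown functions $x_q,y_q$ for each state $q$. Consider the expressions
\begin{equation}\label{eq:rules}
\begin{aligned}
&x_q(\ba)-y_q(\ba)\quad\text{and}\quad-x_q(\ba)&&\text{for each state }q,\\
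&1-x_q(\ba)&&\text{for the accepting state }q,\\
&y_{q'}(\ba+\be)-x_q(\ba)&&\text{for each choice move from $q$ to $q'$ with step $\be$},\\
&\tfrac12y_{q'}(\ba)+\tfrac12y_{q''}(\ba)-x_q(\ba)&&\text{for each coin state $q$ with successors $q',q''$}.
\end{aligned}
\end{equation}
In the third line, $\ba$ ranges over the addresses that pass the test of the move, and the move is omitted if there are none. Elsewhere, $\ba$ ranges over $\A$. The \emph{ordinary} residuals are these expressions minus $2/N$. There is one more residual, the \emph{target}, which is
\[
\frac1N\Big(x_{\rm start}(\mathbf 0)-\frac12\Big),
\]
where $\mathbf 0$ is the address at which all counters are zero.

The numbers of functions and rules are bounded by absolute constants. Apply Theorem~\ref{thm:encoding} with $\epsilon=1/(6N)$. Let $\eta\coloneqq R^\circ+\omega/N$, and let $S$ be the distinguished assortment of the target.

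\emph{The belief is consistent with the data.} Let $f_t(q,\ba)$ be the largest probability of reaching the accepting state within $t$ moves of the modular program, starting from $(q,\ba)$. Define
\[
x^*_q(\ba)=y^*_q(\ba)\coloneqq\frac1N\sum_{t=0}^{N-1}f_t(q,\ba)\in[0,1].
\]
For each available choice move, $f_t(q',\ba+\be)\le f_{t+1}(q,\ba)$. At a coin state, $\frac12f_t(q',\ba)+\frac12f_t(q'',\ba)=f_{t+1}(q,\ba)$. Moreover, $\frac1N\sum_{t=0}^{N-1}f_{t+1}(q,\ba)\le x_q^*(\ba)+\frac1N$. Hence every expression in \eqref{eq:rules} is at most $1/N$ at $(\bx^*,\by^*)$, and every ordinary residual is at most $-1/N$. The target is at most $1/(2N)$. The model $\lambda^*$ given by Theorem~\ref{thm:encoding}(ii) therefore lies in $\U_\eta$, so $\eta\ge\ueta$.

\emph{The problem without a belief.} Under $\lambda^*$, every assortment outside the collection of the target earns at most $R^\circ$. The assortments in that collection earn at most $R^\circ$ under the model obtained from $\bx=\by=0$. So $V(\infty)\le R^\circ$. Since $R^\circ\le R^\star\le V(\infty)$, these three numbers are equal. It remains to consider two cases.

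\underline{Case 1}: The task is not positive. Then $f_t({\rm start},\mathbf 0)\le1/3$ for all $t<N$, so the target is at most $-1/(6N)=-\epsilon$ at $(\bx^*,\by^*)$. No assortment earns more than $R^\star$ under $\lambda^*$. Hence $\ueta=R^\star$, and $V(\eta')=R^\star$ for every $\eta'\ge\ueta$. All four answers are no.

\underline{Case 2}: The task is positive. Let $\lambda\in\U_\eta$, and let $\bx,\by$ be given by Theorem~\ref{thm:encoding}(i). Every residual is at most $1/N$, so every expression in \eqref{eq:rules} is at most $\delta\coloneqq3/N$. We claim that
\[
x_q(\ba)\ge f_t(q,\ba)-(2t+1)\delta\qquad\text{for all }q,\ba\text{ and }t\ge0.
\]
The first two lines of \eqref{eq:rules} prove this when $t=0$, when $q$ is accepting, and when no move is available. For each available choice move,
\[
x_q(\ba)\ge y_{q'}(\ba+\be)-\delta\ge x_{q'}(\ba+\be)-2\delta.
\]
In the same way, $x_q(\ba)\ge\frac12x_{q'}(\ba)+\frac12x_{q''}(\ba)-2\delta$ at a coin state. The claim follows by induction on $t$.

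Taking $t=\tau<N$ gives $x_{\rm start}(\mathbf 0)\ge\frac23-\frac{3(2\tau+1)}N>\frac12$. So the target is positive, and $R(S,\lambda)>R^\star$. Since this holds for every $\lambda$ in the compact set $\U_\eta$, we obtain
\[
V(\ueta)\ge V(\eta)\ge v_S(\eta)>R^\star=V(\infty).
\]
It also shows that $\U_{R^\star}$, which is a subset of $\U_\eta$, is empty. All four answers are yes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let the reduction of Proposition~\ref{prop:reduction} run in time $O((|w|+k')^{c_2})$, where $c_2\ge1$ is an absolute constant.

For (b), fix a large $m$. Put $k'=2^{m-m_1}$ and $\nu=\lfloor k'/(2c_1)\rfloor$. By the time hierarchy theorem \citep{hartmanis1965,hennie1966}, some language is decided by a machine $\mathsf M$ within $|u|^\nu$ steps on all long inputs $u$, but is not decided by any machine in time $O(|u|^{\nu-1})$. For long $u$, the word $w=\langle\mathsf M,u,|u|^\nu\rangle$ is a task of length $O(|u|)$, and $\tau\le|u|^{k'/2}$. So Proposition~\ref{prop:reduction} applies. In time $O(|u|^{c_2})$, it produces an equivalent input with at most $m$ past assortments.

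For large $m$ we have $(\nu-1)/c_2\ge1$. An algorithm with running time $O(L^{(\nu-1)/c_2})$ would then decide the language in time $O(|u|^{\nu-1})$, which is impossible. Since $(\nu-1)/c_2\ge c2^m$ for an absolute constant $c>0$ and all large $m$, part (b) follows.

For (c), membership in EXPTIME was shown in \S\ref{sec:algorithm}. Any language in EXPTIME is decided by some machine $\mathsf M$ within $T=2^{|u|^\nu}$ steps on all long inputs, for some integer $\nu\ge1$. Apply Proposition~\ref{prop:reduction} to $w=\langle\mathsf M,u,T\rangle$ with $k'=c_1|u|^\nu+6$. This is allowed because $|w|^{k'}\ge64\tau>18(2\tau+1)$. The reduction takes polynomial time, and $m\le\log_2n+m_1$.
\end{proof}

\section{Conclusion and Open Questions}

We showed that, under general random utility models, the exact consequences of a belief about the optimal revenue can be computed in polynomial time for any fixed number of past assortments. We also showed that the degree of the polynomial must grow in proportion to $2^m$. The reason is that a bound on the optimal revenue links preferences that the data leave unrelated, and these links can carry out a general computation. The same number of past assortments is much less costly when revenues take few values, or when they have a bounded ratio and the belief and the guarantee may be slightly relaxed.

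Several questions remain. Our construction uses a large constant number of past assortments beyond $\log_2k$, so it says nothing about the best exponent for small values such as $m=3$. Our past assortments are not nested, and it would be useful to know whether the compact formulation of \citet{sturt2025} for nested assortments extends to beliefs. Finally, we do not know whether the dependence on $m$ and $\epsilon$ in Corollary~\ref{cor:approx} can be substantially improved.

\appendix

\section{Omitted Proofs from \S\ref{sec:encoding}}\label{app:gadgets}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
Write $e=e_{jg}$. If $e=0$, let all eight sets equal $\B_{jg}$. Otherwise, divide the pairs $(a,a+e)$ into four pieces. One piece holds the pair that wraps around modulo $p_g$, if it is present. The other three divide the remaining pairs according to $a$ modulo $3$. Replace each empty piece by a copy of a nonempty one.

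Let $X$ and $Y$ be the two projections of a piece. If the piece is the wrapping pair, then it is the only element of $X\times Y$. For the other pieces, $b-a\equiv e\pmod3$ for all $(a,b)\in X\times Y$. Hence $|a-b|\ge1$, with equality exactly when $b=a+e$. So the closest pairs are the pairs of the piece.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:masses}]
Call a function on regular assortments \emph{realizable} if, up to an additive constant, it is the revenue from nonnegative masses of bargain, pair, and loyal customers. Nonnegative combinations of realizable functions are realizable. Below, $r_\top$ is the revenue of the anchor of a bargain segment, which exceeds the revenue of every product in its set $G$.

A loyal customer of a switch $i$ pays $r_i-r_iz_i$, and $r_i>0$. A bargain customer with $G=\{i\}$ pays $r_i+(r_\top-r_i)z_i$. So $\pm z_i$ are realizable.

Let $i,i'$ be distinct switches that may appear in the same segment, with $r_i\le r_{i'}$. The bargain customer with $G=\{i,i'\}$ and the pair customer with switches $i,i'$ pay, respectively,
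\[
r_i+(r_{i'}-r_i)z_i+(r_\top-r_{i'})z_iz_{i'}\qquad\text{and}\qquad r_i+(r_{i'}-r_i)z_i-r_{i'}z_iz_{i'}.
\]
After the linear terms are cancelled, we see that $\pm z_iz_{i'}$ are realizable. Each product of two variables in $\Pi$ involves two central switches, two switches of one department, or a mode switch and a department switch. Since $z_i^2=z_i$, it follows that $-M_2\Pi+\kappa\sum_j\gamma_jz_j$ is realizable.

Consider a ladder with levels $t_1<\cdots<t_s$ and threshold $a$. A loyal customer of its product at level $t$ pays a positive multiple of $\mathbf 1\{a\le t\}$. Since
\[
-a=-t_s+\sum_{i<s}(t_{i+1}-t_i)\mathbf 1\{a\le t_i\},
\]
the function $-a$ is realizable, and so is $-3\Sigma_g$.

Finally, let $i$ be a switch of department $g$, and let $G$ consist of $i$ and one or two ladders of that department. The bargain customer pays $\pi_g+\xi z_ia$ or $\pi_g+\xi z_i\min\{a,a'\}$, where $a,a'$ are the thresholds of these ladders. The identity $|a-a'|=a+a'-2\min\{a,a'\}$ gives
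\begin{align*}
3\Sigma_g-E_{gj\ell}={}&\big(3\Sigma_g-3a_g-3b_g-2a_{gj\ell}-2b_{gj\ell}\big)+\delta_{gj\ell}\\
&+4\min\{a_g,a_{gj\ell}\}+2\min\{a_g,b_g\}+4\min\{b_g,b_{gj\ell}\}.
\end{align*}
The expression in parentheses is a nonnegative combination of thresholds. Hence $z_{gj\ell}(3\Sigma_g-E_{gj\ell})$ is realizable, and so is $\Psi$. The masses and the constant are obtained from these formulas in polynomial time.
\end{proof}

\section{Proof of Lemma~\ref{lem:counter}}\label{app:counter}

We use the following published result.

\begin{theorem}[\citealp{gkr2015}]\label{thm:gkr}
Every language in $\mathrm P$ has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space.
\end{theorem}

Because the coins are public, the verifier and the prover together can be viewed as one Turing machine with a read-only input tape and a work tape. Some of its steps are fair coin tosses, and at others a controller who has seen the whole history supplies a bit. On inputs of length $T$, it uses $O(\log T)$ work cells and halts within $T^{O(1)}$ steps. The largest acceptance probability is at least $2/3$ for words in the language, and at most $1/3$ for other words.

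\begin{proof}[Proof of Lemma~\ref{lem:counter}]
Pad each positive task $w=\langle\mathsf M,u,T\rangle$ with blank symbols to length $T$. The padded words form a language in P, to which we apply Theorem~\ref{thm:gkr}. A machine that is given only $w$ can simulate the verifier on the padded word by keeping the position of the input head on its work tape. We obtain one fixed machine $\mathsf V$ that, on every task $w$, uses $O(\log T)$ work cells and $T^{O(1)}$ steps and has the required acceptance probabilities. We may assume that $\mathsf V$ has a single binary work tape, initially filled with zeros, and that its input head never passes the end markers.

We simulate $\mathsf V$ by the classical method for counter machines \citep{minsky1967}, with the controller's guesses replacing tests for nonzero values. The state of $\mathsf V$ and the scanned work bit are part of the program's state. The first two counters hold the portions of the work tape to the left and right of the head, read as binary numbers whose least significant bits are nearest to the head. The third counter is zero between operations. The fourth counter is the position of the input head. The program reads the input by offering one move for each symbol, subject to the test for that symbol.

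Moving the work head requires pushing a bit onto one of the first two counters and popping a bit from the other. Let $X$ be the counter concerned, and let $Y$ be the third counter.
\begin{itemize}
\item To pop, the controller guesses a bit and subtracts it from $X$. It then repeats ``subtract $2$ from $X$ and add $1$ to $Y$'' as often as it wishes, and leaves this loop by the test $X=0$.
\item To push, the controller repeats ``subtract $1$ from $X$ and add $2$ to $Y$'' as often as it wishes, and leaves this loop by the test $X=0$. The program then adds the pushed bit to $Y$.
\end{itemize}
In both cases, the controller next repeats ``subtract $1$ from $Y$ and add $1$ to $X$'', and leaves by the test $Y=0$. Each change by $2$ takes two moves.

Over the integers, there is exactly one way to complete each operation, and it gives the correct result. After a wrong guess or too many repetitions, the exit test never holds again. So a controller can only follow a legal computation of $\mathsf V$ or forfeit acceptance, and the largest acceptance probability is that of $\mathsf V$. In particular, the fourth counter stays between the end markers. In a correct simulation, the counters are at most $2^{O(\log T)}$, so each step of $\mathsf V$ takes $T^{O(1)}$ moves. The total is at most $T^{c_1}$ moves for an absolute constant $c_1$.
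\end{proof}

\end{document}
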